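# A Sharp All-Time Concentration Bound for the Two-Timescale Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected two-timescale actor-critic algorithm with a linear critic, run on one trajectory of an average-reward Markov decision process. Panda and Bhatnagar (2026) gave an all-time bound of order $n_0^{-1/4}$ on its actor error after time $n_0$, plus non-vanishing approximation and mixing terms. We determine the correct order for the same algorithm. For suitable step sizes, with probability at least $1-\delta$, the actor error is
$$O\Big(\epsilon_{\rm app}+\sqrt{\big(\log\log t+\log(1/\delta)\big)/t}\Big)$$
simultaneously for all $t\ge3$, where $\epsilon_{\rm app}$ is the critic's approximation error. We replace strong concavity by a Polyak–Łojasiewicz inequality, so the optimum may be non-unique, and we allow it to lie on the boundary of the parameter set. No smallness condition is placed on the rewards or the mixing constants. The general bound covers every polynomial separation of the timescales, and a four-state example shows that each of its terms is necessary.

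## 1 Introduction

An actor-critic (AC) algorithm improves a policy by stochastic gradient steps while a temporal-difference critic estimates that policy's value. In the two-timescale version, the critic uses the larger step size $\alpha_t$ and the actor uses the smaller step size $\beta_t$. The current policy is deployed throughout learning, so it is useful to have one event of high probability on which every iterate is accurate. Such a guarantee is called an all-time concentration bound.

An actor given unbiased gradient estimates fluctuates on the scale $\sqrt{\beta_t}$. The critic fluctuates on the larger scale $\sqrt{\alpha_t}$, and it also lags behind the policy. The bound of Panda and Bhatnagar (2026) passes both errors to the actor, through terms of order $\sqrt{\alpha_t}$ and $\sqrt{\beta_t/\alpha_t}$. Balancing them gives the exponent $1/4$.

We show that the lag term can be removed. The term $\sqrt{\alpha_t}$ improves to $\alpha_t$ when the critic's projection set contains its targets in its interior. What remains is a sub-Gaussian fluctuation on the scale $\sqrt{\beta_t}$. For $\beta_t\asymp1/t$, uniformity in time costs only an iterated logarithm. We also prove matching lower bounds.

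## 2 Related Works

The asymptotic theory of AC methods goes back to Konda and Borkar (1999) and Konda and Tsitsiklis (2003). Wu et al. (2020) gave finite-time stationarity bounds in expectation under Markovian sampling. Our algorithm and problem are those of Panda and Bhatnagar (2026), whose Theorem 1 and Corollary 1 we improve.

For two-timescale stochastic approximation with martingale noise, Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006) showed that the slow iterate asymptotically converges at the rate set by its own step size. The latter also obtained almost sure rates. Dalal et al. (2020) proved an all-time bound of order $\sqrt{\beta_t\log(t/\delta)}$, after a burn-in, for linear recursions with martingale noise, sparse projections and step-size exponents below one. Han et al. (2024) and Sarkar and Aggarwal (2026) proved mean-square versions of this decoupling for nonlinear recursions. Kwon et al. (2024) showed that Markov noise creates a bias proportional to the step sizes in linear recursions with constant steps.

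The closest result for projected recursions with controlled Markov noise is due to Singh, Borkar and Moulines (2026). For polyhedral constraints, their concentration bounds yield almost sure exponents up to $1/3$ under a Lyapunov contraction condition. They obtain $O(t^{-1/2}\log t)$ when the reduced slow map is a Euclidean contraction and the step sizes are logarithmically separated. Their framework covers more general drifts than ours. It also gives a faster value-gap rate for an AC scheme whose optimum is a strictly attracting face of a box. For the algorithm studied here, we obtain the non-asymptotic rate $\sqrt{\log\log t/t}$, on any compact convex set and without a contractive slow map.

For single-timescale stochastic gradient descent, Chen et al. (2025) and Pham et al. (2025) proved all-time bounds with an iterated logarithm. Kar et al. (2026) treated Markov noise under the Polyak–Łojasiewicz condition. These results involve no critic.

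## 3 Background

### 3.1 Markov Decision Process

The state and action spaces $S$ and $A$ are finite, $P$ is the transition kernel, and $|r(s,a)|\le U_r$. The policy $\pi_\theta$ is positive and continuously differentiable in $\theta$ near a compact convex set $\Theta\subset\mathbb R^d$. Its score is $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$.

Let $P_\theta$ be the induced state transition matrix and $\mu_\theta$ its stationary distribution. We write $\mathbb E_\theta$ for expectation over $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The average reward and the differential value function of $\pi_\theta$ are
$$L(\theta)=\mathbb E_\theta[r(s,a)],\qquad V^\theta(s)=\sum_{t\ge0}\mathbb E[r(s_t,a_t)-L(\theta)\mid s_0=s].$$
The policy gradient theorem (Sutton et al., 1999) states that
$$\nabla L(\theta)=\mathbb E_\theta\big[(r(s,a)+V^\theta(s'))\psi_\theta(s,a)\big].$$
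Let $L^*=\max_\Theta L$, and let $\Theta^*$ be the set of maximisers.

### 3.2 Function Approximation

The critic approximates $V^\theta(s)$ by $\phi(s)^\top v$. Its target $v^*(\theta)$ solves $\mathbf A_\theta v+\mathbf b_\theta=0$, where
$$\mathbf A_\theta=\mathbb E_\theta[\phi(s)(\phi(s')-\phi(s))^\top],\qquad \mathbf b_\theta=\mathbb E_\theta[(r(s,a)-L(\theta))\phi(s)].$$
We measure the approximation error modulo constants:
$$\epsilon_{\rm app}=\sup_{\theta\in\Theta}\ \inf_{c\in\mathbb R}\ \max_s|\phi(s)^\top v^*(\theta)-V^\theta(s)-c|.$$
This is at most the error used by Panda and Bhatnagar, which takes $c=0$.

### 3.3 Two-Timescale Actor-Critic Algorithm

Let $\Gamma$ be the Euclidean projection onto a compact convex set $\mathcal V$, and let $\bar\Gamma$ be the projection onto $\Theta$.

**Algorithm 1.** Start from $\theta_0\in\Theta$, $v_0\in\mathcal V$, $L_0\in\mathbb R$ and any $s_0$. At time $t$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. With $r_t=r(s_t,a_t)$, set
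$$\begin{aligned}
d_t&=r_t-L_t+(\phi(s_{t+1})-\phi(s_t))^\top v_t,& L_{t+1}&=L_t+\gamma_t(r_t-L_t),\\
v_{t+1}&=\Gamma\big(v_t+\alpha_td_t\phi(s_t)\big),& \theta_{t+1}&=\bar\Gamma\big(\theta_t+\beta_td_t\psi_{\theta_t}(s_t,a_t)\big).
\end{aligned}$$

The step sizes are positive and satisfy
$$\beta_t=\frac{c_\beta}{(1+t)^\sigma},\qquad \gamma_t=K_\gamma\alpha_t,\qquad \kappa_t:=\frac{\beta_t}{\alpha_t}\downarrow0,\qquad t\log\frac{\alpha_t}{\alpha_{t+1}}\to\nu,\tag{1}$$
where $0<\nu\le\sigma\le1$. This includes the *polynomial schedules* $\alpha_t=c_\alpha(1+t)^{-\nu}$ with $\nu<\sigma$, as well as logarithmic separations. Put $\tau_t=\sum_{i<t}\beta_i$.

## 4 Assumptions and Main Result

### 4.1 Assumptions

The following hold for all $\theta,\theta'\in\Theta$ and all $s,a$.

**Assumption 1.** $\|\phi(s)\|\le1$.

**Assumption 2.** There is $\lambda>0$ with $v^\top\mathbf A_\theta v\le-\lambda\|v\|^2$ for all $v$. Also, $v^*(\theta)\in\mathcal V$.

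**Assumption 3.** $\|\psi_\theta(s,a)\|\le B$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le K\|\theta-\theta'\|$.

**Assumption 4 (Uniform Ergodicity).** There are $b>0$ and $k\in(0,1)$ with $d_{TV}(P_\theta^j(s,\cdot),\mu_\theta)\le bk^j$ for all $j\ge0$.

Panda and Bhatnagar use all four assumptions. The inclusion $v^*(\theta)\in\mathcal V$ enters the proof of their Lemma 4. They also require $b\le\epsilon_{\rm app}$ and upper bounds on $B$ and $U_r$ in terms of the curvature. We need none of these extra conditions.

**Assumption 5 (Polyak–Łojasiewicz Inequality).** Let $N_\Theta(\theta)$ be the normal cone of $\Theta$ at $\theta$. There is $m>0$ with
$$\operatorname{dist}\big(\nabla L(\theta),N_\Theta(\theta)\big)^2\ge2m\,(L^*-L(\theta)).$$

Their assumption that $L$ is $m$-strongly concave implies Assumption 5, with $\Theta^*=\{\theta^*\}$. Indeed, for $n\in N_\Theta(\theta)$,
$$L^*-L(\theta)\le\langle\nabla L(\theta)-n,\theta^*-\theta\rangle-\tfrac m2\|\theta^*-\theta\|^2\le\|\nabla L(\theta)-n\|^2/(2m).$$

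We say that the critic has a *margin* if, for some $r_0>0$, the set $\mathcal V$ contains the ball of radius $r_0$ around every $v^*(\theta)$. Since $\|v^*(\theta)\|\le2U_r/\lambda$, any centred ball of larger radius provides a margin. **Set $p=2$ if there is a margin, and $p=1$ otherwise.**

### 4.2 Concentration Bound Results

**Theorem 1.** *Let Assumptions 1–5 and (1) hold. Fix $\varsigma\in(0,\sigma]$, with $\varsigma<2mc_\beta$ if $\sigma=1$. There are constants $C_0,C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{dist}(\theta_t,\Theta^*)\le\frac{C_0B}{m}\,\epsilon_{\rm app}+C\alpha_t^{p/2}+C\sqrt{\frac{\log(2+\tau_t)+\log(1/\delta)}{(1+t)^{\varsigma}}}\qquad\text{for all }t\ge0.$$
*One may take $C_0=5$ if $\sigma<1$ or $mc_\beta>1$. Otherwise $C_0$ depends only on $mc_\beta/\varsigma$.*

The constant $C$ depends only on the step sizes, $\varsigma$, $U_r$, $|L_0|$, the radii of $\Theta$ and $\mathcal V$, the constants in the assumptions, and $r_0$ when $p=2$. It has no further dependence on the dimensions or on $|S|$ and $|A|$. The choice $\varsigma=\sigma$ is allowed whenever $\sigma<1$ or $2mc_\beta>1$.

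**Corollary 1.** *Let Assumptions 1–5 hold, with $\sigma=1$ and $2mc_\beta>1$. Suppose that either*

1. *the critic has a margin and $\alpha_t=c_\alpha(1+t)^{-\nu}$ with $1/2\le\nu<1$, or*
2. *$\alpha_t=c_\alpha\log\log(t+3)/(1+t)$, with or without a margin.*

*Then, with probability at least $1-\delta$,*
$$\operatorname{dist}(\theta_t,\Theta^*)\le\frac{C_0B}{m}\,\epsilon_{\rm app}+C\sqrt{\frac{\log\log(t+3)+\log(1/\delta)}{1+t}}\qquad\text{for all }t\ge0.$$

The table compares this with the earlier bound.

| | Panda and Bhatnagar (2026) | Corollary 1 |
|---|---|---|
| Decay | $n_0^{-1/4}$ for all $t\ge n_0$ | $\sqrt{\log\log t/t}$ |
| Confidence terms | $(\log(1/\delta)/n_0)^{1/4}+n_0^{3/4}/(t\sqrt\delta)$ | $\sqrt{\log(1/\delta)/t}$ |
| Non-vanishing terms | $\sqrt{\epsilon_{\rm app}}+\sqrt{bk}$ | $\epsilon_{\rm app}$ |
| Objective | strongly concave, with smallness conditions | Polyak–Łojasiewicz |

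**Proof sketch.** We measure the actor error by a Moreau envelope, as Davis and Drusvyatskiy (2019) do for projected stochastic gradients. A cross term cancels the first-order effect of the critic error. This is a Lyapunov form of the decoupling of Konda and Tsitsiklis (2004), and, as in Han et al. (2024), the remainder is controlled by a fourth power of the critic error.

The difficulty is that the actor's projection may stay active forever, so its increments cannot be linearised. We therefore evaluate both the cross term and the critic's target at a moving average of the actor, formed at the critic's rate. This average is used only in the analysis. Markov noise is handled by the Poisson equation (Benveniste et al., 1990); Liu et al. (2026) also combine it with a Moreau envelope. The result is a single drift inequality whose negative drift dominates the square of its noise. An exponential supermartingale on blocks of time, in the spirit of Chen et al. (2025) and Pham et al. (2025), completes the proof.

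## 5 Lower Bound Results

**Theorem 2.** *Fix a polynomial schedule with $\sigma<1$ or $2c_\beta>1$. There are four-state instances satisfying Assumptions 1–4, with $L$ being $1$-strongly concave, and constants $c,\delta_0>0$, for which Algorithm 1 behaves as follows.*

*(a) For each $p\in\{1,2\}$, there is an instance with $\epsilon_{\rm app}=0$ on which, almost surely,*
$$\limsup_{t\to\infty}\frac{|\theta_t-\theta^*|}{\alpha_t^{p/2}+\sqrt{\beta_t\log\tau_t}}\ge c.$$

*(b) On the instance with $p=2$, for every $q\ge2$, all sufficiently large $n$ and all $\delta\in[n^{-q},\delta_0]$,*
$$\mathbb P\Big(\max_{n\le t\le2n}|\theta_t-\theta^*|\ge c\sqrt{\beta_n\log(1/\delta)}\Big)\ge\delta.$$

*(c) For each $\chi\in[0,1/2]$, there is an instance with $\epsilon_{\rm app}=\chi$ on which $|\theta_t-\theta^*|\to\chi$ almost surely. The constants in the assumptions do not depend on $\chi$.*

Thus, for these schedules, every term in Theorem 1 has the correct worst-case order. For example, take $\sigma=1$ and $\nu=1/2$, the schedule of Panda and Bhatnagar's corollary. The sharp rate is then $\sqrt{\log\log t/t}$ with a margin and $t^{-1/4}$ without one.

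## 6 Conclusions and Future Work

We have determined the worst-case order of the all-time actor error in time, confidence and approximation error. The lower bounds concern Algorithm 1, and particular instances may converge faster. The constant $C$ absorbs a deterministic initial period, which can be very long when the timescales separate slowly. Its optimal dependence on $\lambda$ and the mixing time remains open, as do analogous bounds for natural and constrained AC algorithms.

## A Appendix

### A.1 Proof of Main Result

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are deterministic and independent of $t$ and $\delta$. Let $\mathcal F_t=\sigma(s_0,a_0,\dots,a_{t-1},s_t)$.

With $w=(K_\gamma\lambda)^{-1/2}$, collect the fast variables and their targets as
$$x_t=(wL_t,v_t),\qquad x^*(\theta)=(wL(\theta),v^*(\theta)).$$
The update directions are
$$g_t=d_t\psi_{\theta_t}(s_t,a_t),\qquad y_t=\big(wK_\gamma(r_t-L_t),\,d_t\phi(s_t)\big).$$
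Thus $\theta_{t+1}=\bar\Gamma(\theta_t+\beta_tg_t)$, and $x_{t+1}$ is the projection of $x_t+\alpha_ty_t$ onto $\mathbb R\times\mathcal V$. Once $\gamma_t\le1$, the update of $L_t$ is a convex combination. Hence $x_t$, $g_t$ and $y_t$ are bounded. Define
$$h(\theta)=\mathbb E_\theta\big[(r(s,a)+\phi(s')^\top v^*(\theta))\psi_\theta(s,a)\big].$$

We use four lemmas, proved in Section A.4.

**Lemma 1.** *For frozen $(\theta,x)$, the stationary means of $g_t$ and $y_t$ have the form*
$$\bar g(\theta,x)=h(\theta)+G(\theta)(x-x^*(\theta)),\qquad \bar y(\theta,x)=M(\theta)(x-x^*(\theta)).$$
*Here $z^\top M(\theta)z\le-\lambda_0\|z\|^2$ for all $z$, where $\lambda_0=\min(K_\gamma,\lambda)/2$. The maps $\nabla L,x^*,G,M,M^{-1}$ are bounded and Lipschitz on $\Theta$, and $\|h-\nabla L\|\le B\epsilon_{\rm app}$.*

**Lemma 2.** *The noise $e_t=(e_t^g,e_t^y)=(g_t-\bar g(\theta_t,x_t),\,y_t-\bar y(\theta_t,x_t))$ satisfies*
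$$e_t=N_{t+1}+\zeta_t-\zeta_{t+1}+O(\alpha_t),$$
*where $(N_t)$ is a bounded martingale difference sequence and $(\zeta_t)$ is bounded and adapted.*

For later use we prove slightly more than Theorem 1. Let $J$ have a $\Lambda$-Lipschitz gradient on $\Theta$, satisfy Assumption 5 in place of $L$, and obey $\|h-\nabla J\|\le\varepsilon$. Put $f=\max_\Theta J-J$ and $\Theta_J^*=\{f=0\}$. Theorem 1 is the case $J=L$, $\varepsilon=B\epsilon_{\rm app}$.

Choose $\eta\in(0,1/10]$ so that $m_0:=2m(1-5\eta)$ satisfies $m_0c_\beta>\varsigma$ when $\sigma=1$. If $\sigma<1$ or $mc_\beta>1$, take $\eta=1/10$.

**Lemma 3.** *For $\rho$ large enough in terms of $\Lambda,m,\eta$, the function*
$$W(\theta)=\min_{\theta'\in\Theta}\Big\{f(\theta')+\frac\rho2\|\theta-\theta'\|^2\Big\}$$
*has a Lipschitz gradient on $\mathbb R^d$ and satisfies $W(\bar\Gamma\theta)\le W(\theta)$. On $\Theta$, with $D=\langle\nabla W,\nabla f\rangle$,*
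$$D\ge2m(1-\eta)W,\qquad \|\nabla W\|^2\le2\min(D,\rho W),\qquad f\le CD,$$
$$W\ge\tfrac12(1-\eta)m\operatorname{dist}(\cdot,\Theta_J^*)^2.$$

**Lemma 4.** *Let $\beta_t=c_\beta(1+t)^{-\sigma}$, $m_0>0$ and $0<\varsigma\le\sigma\le1$, with $\varsigma<m_0c_\beta$ if $\sigma=1$. Suppose $m_0\beta_{t_0}\le1/2$, and put $\Pi_{i,t}=\prod_{j=i}^{t-1}(1-m_0\beta_j)$.*

*(a) If $\omega_t>0$ and $\limsup_t t\log(\omega_t/\omega_{t+1})\le\varsigma$, then for $t\ge t_0$,*
$$\Pi_{t_0,t}+\sum_{i=t_0}^{t-1}\beta_i\Pi_{i+1,t}\,\omega_i\le C\omega_t.$$

*(b) Let $(\xi_t)$ be martingale differences with $\xi_{t+1}^2\le K'Q_t$, where $Q_t$ is $\mathcal F_t$-measurable and $K'>0$ is constant. With probability at least $1-\delta$, for all $t\ge t_0$,*
$$\sum_{i=t_0}^{t-1}\beta_i\Pi_{i+1,t}(\xi_{i+1}-Q_i)\le C(1+t)^{-\varsigma}\log\frac{2+\tau_t}\delta.$$

**Step 1: the averaged actor.** Define $\bar\theta_0=\theta_0$ and
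$$\bar\theta_{t+1}=\bar\theta_t+\min(\alpha_t,1)(\theta_t-\bar\theta_t),\qquad u_t=\theta_t-\bar\theta_t,\qquad z_t=x_t-x^*(\bar\theta_t).$$
Then $\bar\theta_t\in\Theta$, and $u_t,z_t$ are bounded.

We work at times $t\ge t_0$, where $t_0$ is deterministic and makes $\alpha_t$ and $\kappa_t$ small, in particular at most one. We will enlarge $t_0$ finitely often, which does not affect constants already chosen. By (1),
$$0\le\kappa_t-\kappa_{t+1}\le C\kappa_t\beta_t,\qquad 0\le\beta_t-\beta_{t+1}\le C\beta_t^2.$$
We have $\|u_{t+1}\|\le(1-\alpha_t)\|u_t\|+C\beta_t$, and eventually $\kappa_t-\kappa_{t+1}\le\beta_t/2$. Induction gives $\|u_t\|\le C\kappa_t$. Consequently $\theta_t$, $\bar\theta_t$ and $u_t$ have increments $O(\beta_t)$, while $z_t$ has increments $O(\alpha_t)$.

We now omit the index $t$ and write $\Delta$ for the increment from $t$ to $t+1$. Unless an argument is shown, $W$, $\nabla W$ and $D$ are evaluated at $\theta_t$, while $G$ and $M$ are evaluated at $\bar\theta_t$. Lemma 1 gives
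$$g=h(\theta)+Gz+e^g+O(\|u\|),\qquad y=Mz+e^y+O(\|u\|),\qquad \|h(\theta)+\nabla f(\theta)\|\le\varepsilon.\tag{2}$$
Set
$$U=\|u\|^2/\kappa,\qquad Z=\kappa\|z\|^2+\|z\|^{2p}.$$

**Step 2: the actor error and the cross term.** Lemma 3 gives $\Delta W\le\beta\langle\nabla W,g\rangle+C\beta^2$. By (2),
$$\frac{\Delta W}\beta\le-D+\varepsilon\sqrt{2D}+\langle\nabla W(\bar\theta),Gz\rangle+C\|u\|(\sqrt D+\|z\|)+C\beta+\langle\nabla W,e^g\rangle.\tag{3}$$
Define $X=\kappa\langle H,z\rangle$, where
$$H=-(M^{-1})^\top G^\top\nabla W(\bar\theta)\ \text{ if }p=2,\qquad H=0\ \text{ if }p=1.$$
Then $\|H\|\le C(\|\nabla W\|+\|u\|)$ and $\|\Delta H\|\le C\alpha\|u\|$.

Suppose $p=2$, and let $R=x_{t+1}-x_t-\alpha y$ be the correction made by the critic's projection. Take $t_0$ so large that $\alpha\|y\|\le r_0/2$. If $\|z\|\le r_0/2$, the margin gives $R=0$. In all cases $\|R\|\le\alpha\|y\|$. Hence $\|R\|\le C\alpha\|z\|^2$, and
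$$\Delta z=\alpha\big(Mz+e^y+O(\|u\|+\|z\|^2)\big).$$
Moreover, $\|\Delta(\kappa H)\|\le C\beta(\|u\|+\kappa\sqrt D)\le C\beta\kappa$. Write $\Delta X=\kappa\langle H,\Delta z\rangle+\langle\Delta(\kappa H),z_{t+1}\rangle$, and use $\|z_{t+1}\|\le\|z\|+C\alpha$ and $\kappa\alpha=\beta$. This gives
$$\begin{aligned}\frac{\Delta X}\beta\le{}&-\langle\nabla W(\bar\theta),Gz\rangle+\langle H,e^y\rangle+C(\sqrt D+\|u\|)(\|u\|+\|z\|^2)\\&+C(\|u\|+\kappa\sqrt D)\|z\|+C\beta.\end{aligned}$$
The first term cancels the corresponding term in (3). If $p=1$, we instead bound that term of (3) by $C(\sqrt D+\|u\|)\|z\|$.

In both cases, the terms carrying a constant $C$ total at most
$$C\sqrt D\,(\|u\|+\kappa\|z\|+\|z\|^p)+C\|u\|(\|u\|+\|z\|)+C\beta.$$
Young's inequality and $2\|u\|\|z\|\le U+Z$ now give
$$\frac{\Delta(W+X)}\beta\le-(1-2\eta)D+\frac{\varepsilon^2}{2\eta}+C_1(U+Z+\beta)+\langle\nabla W,e^g\rangle+\langle H,e^y\rangle.\tag{4}$$

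**Step 3: the averaging error.** Since $\bar\theta_{t+1}\in\Theta$, we have $\|u_{t+1}\|\le\|(1-\alpha)u+\beta g\|$. Together with $\alpha\|u\|\le C\beta$, this gives
$$\Delta(\tfrac12\|u\|^2)/\beta\le-U/2+\langle u,g\rangle+C\beta.$$
Insert (2), and use
$$-\langle u,\nabla f(\theta)\rangle\le f(\bar\theta)-f(\theta)+\tfrac\Lambda2\|u\|^2,\qquad \|u\|(\varepsilon+C\|z\|)\le U/8+C(\kappa\varepsilon^2+Z).$$
Since $\|u\|^2=\kappa U$, for large $t_0$ we obtain
$$\frac{\Delta(\frac12\|u\|^2)}\beta\le-\frac U4+f(\bar\theta)-f(\theta)+C_2(Z+\kappa\varepsilon^2+\beta)+\langle u,e^g\rangle.\tag{5}$$
The difference $f(\bar\theta)-f(\theta)$ can be of first order in $u$ at a boundary optimum, so we cancel it with a further term. As $f\ge0$ and $\kappa_t$ decreases, $\Delta(\kappa f(\bar\theta))\le\kappa\,(f(\bar\theta+\alpha u)-f(\bar\theta))$. Two applications of smoothness yield
$$\frac{\Delta(\kappa f(\bar\theta))}\beta\le f(\theta)-f(\bar\theta)+\Lambda\kappa U.\tag{6}$$

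**Step 4: the critic and average-reward errors.** Since $x^*(\bar\theta_{t+1})\in\mathbb R\times\mathcal V$,
$$\|z_{t+1}\|\le\|z+\alpha(Mz+e^y+O(\|u\|))\|.$$
For $j\in\{1,2\}$, Taylor's formula gives
$$\Delta\|z\|^{2j}\le2j\alpha\|z\|^{2j-2}\big(-\lambda_0\|z\|^2+C\|z\|\|u\|+\langle z,e^y\rangle\big)+C\alpha^2\big(\|z\|^{2j-2}+\alpha^{2j-2}\big).$$
Boundedness gives $\|z\|^{2j-1}\le C\|z\|^j$. By Young's inequality,
$$\frac{\Delta\|z\|^{2j}}\alpha\le-\lambda_0\|z\|^{2j}+C(\|u\|^2+\alpha^j)+2j\|z\|^{2j-2}\langle z,e^y\rangle.\tag{7}$$
Use (7) with $j=1$ and $j=p$. As $\kappa_t$ decreases,
$$\frac{\Delta(\kappa Z)}\beta\le-\lambda_0Z+C(\kappa U+\beta+\alpha^p)+(2\kappa+2p\|z\|^{2p-2})\langle z,e^y\rangle.\tag{8}$$

**Step 5: the Lyapunov function.** From $\|\nabla W\|^2\le2\rho W$ we get $|X|\le\eta W+\|u\|^2+C_3\kappa Z$. Choose $c_1>0$ with $c_1f\le\eta D$ on $\Theta$, and set
$$K_1=4(C_1+2),\qquad K_2=C_3+(C_1+K_1C_2+1)/\lambda_0.$$
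Define
$$Y=W+X+\tfrac{K_1}2\|u\|^2+(K_1+c_1)\kappa f(\bar\theta)+K_2\kappa Z,\qquad Q=D+c_1f(\bar\theta)+U+Z.$$
We also have $|X|\le C\sqrt\kappa(\sqrt D+\|u\|)\sqrt Z\le C\sqrt\kappa\,Q$. The two bounds on $X$ give
$$(1-\eta)W+\|u\|^2\le Y\le W+C\sqrt\kappa\,Q.\tag{9}$$

Add (4), (5), (6) and (8) with weights $1$, $K_1$, $K_1+c_1$ and $K_2$. In the sum:

- The coefficient of $U$ is $-2+O(\kappa)$.
- The coefficient of $Z$ is at most $-1$.
- The coefficient of $\varepsilon^2$ is $1/(2\eta)+O(\kappa)$.
- The terms in $f$ total $c_1(f(\theta)-f(\bar\theta))\le\eta D-c_1f(\bar\theta)$.

Lemma 3 gives $(1-4\eta)D\ge m_0W$. Therefore, for large $t_0$,
$$\frac{\Delta Y}\beta\le-m_0W-\eta Q+\frac{\varepsilon^2}\eta+C(\beta+\alpha^p)+\langle\Phi,e\rangle,\tag{10}$$
where
$$\Phi=\Big(\nabla W+K_1u,\ \ H+K_2(2\kappa+2p\|z\|^{2p-2})z\Big).$$

**Step 6: Markov noise.** The vector $\Phi_t$ is bounded and $\mathcal F_t$-measurable, and
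$$\|\Phi\|^2\le CQ,\qquad \|\Delta\Phi\|\le C(\beta+\alpha^p+\alpha\sqrt Q).\tag{11}$$
The first bound uses $\|z\|^{4p-2}\le C\|z\|^{2p}$. For the second, $\nabla W$, $u$, $H$ and $\kappa z$ all have increments $O(\beta)$. The increment of $\|z\|^{2p-2}z$ is $O(\alpha)$ if $p=1$. If $p=2$, it is $O(\alpha\|z\|^2+\alpha^3)$, and $\|z\|^2\le\sqrt Q$.

Put $\tilde Y_t=Y_t+\beta_t\langle\Phi_t,\zeta_t\rangle$ and $\xi_{t+1}=\langle\Phi_t,N_{t+1}\rangle$. Then $|\tilde Y-Y|\le C\beta$ and $\xi_{t+1}^2\le CQ_t$. By Lemma 2,
$$\beta\langle\Phi,e\rangle+\Delta(\beta\langle\Phi,\zeta\rangle)=\beta\xi_{t+1}+\langle\Delta(\beta\Phi),\zeta_{t+1}\rangle+O(\beta\alpha\|\Phi\|).$$
By (11), the last two terms total at most $\beta\,[\eta Q/4+C(\beta+\alpha^p)]$. By (9), $m_0W\ge m_0\tilde Y-\eta Q/4-C\beta$ for large $t_0$. Substituting into (10) gives
$$\tilde Y_{t+1}\le(1-m_0\beta_t)\tilde Y_t+\beta_t\Big(\xi_{t+1}-\frac\eta2Q_t\Big)+\beta_t\Big(\frac{\varepsilon^2}\eta+C\omega_t\Big),\tag{12}$$
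where $\omega_t=\max\{(1+t)^{-\varsigma},\alpha_t^p\}$.

**Step 7: conclusion.** The sequence $\omega_t$ satisfies the condition of Lemma 4(a). If $p\nu\le\varsigma$, both sequences in the maximum satisfy it. Otherwise the first is eventually the larger.

Take $t_0$ with $m_0\beta_{t_0}\le1/2$ and iterate (12). We have $\tilde Y_{t_0}\le C$ and $\sum_i\beta_i\Pi_{i+1,t}\le1/m_0$. By Lemma 4 and (9), with probability at least $1-\delta$, for all $t\ge t_0$,
$$(1-\eta)W(\theta_t)+\|u_t\|^2\le\frac{\varepsilon^2}{m_0\eta}+C\alpha_t^p+C(1+t)^{-\varsigma}\log\frac{2+\tau_t}\delta.\tag{13}$$
By Lemma 3, the left side is at least $\frac12(1-\eta)^2m\operatorname{dist}(\theta_t,\Theta_J^*)^2$. In the resulting bound on the squared distance, the coefficient of $\varepsilon^2/m^2$ is
$$\frac1{\eta(1-\eta)^2(1-5\eta)}\le\frac{5}{2\eta}.$$
Taking square roots proves the theorem for $t\ge t_0$, with $C_0=\sqrt{5/(2\eta)}$. Since $\Theta$ is bounded and $t_0$ does not depend on $\delta$, enlarging $C$ covers $t<t_0$. ∎

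### A.2 Proof of Corollary

Both schedules satisfy (1). Take $\varsigma=1$. Since $\tau_t\le c_\beta(1+\log(1+t))$, we have $\log(2+\tau_t)\le C\log\log(t+3)$. In both cases $\alpha_t^p\le C\log\log(t+3)/(1+t)$. Theorem 1 gives the claim. ∎

### A.3 Proof of Theorem 2

We need one bound on the fast variables.

**Lemma 5.** *In the setting of Theorem 1, suppose that the schedule is polynomial, $\epsilon_{\rm app}=0$ and $\varsigma=\sigma$. With probability at least $1-\delta$, for all $t$,*
$$\|x_t-x^*(\theta_t)\|^2\le C\alpha_t\log\big((2+t)/\delta\big).$$

**The instances.** A state is $(o,\tilde o)\in\{\pm1\}^2$, with feature $\phi=o$. An action is $(a^{(1)},a^{(2)},a^{(3)})\in\{\pm1\}^3$. For $\theta\in\Theta=[-1/2,1/2]$, its coordinates are independent with means $\theta$, $-\theta^2/2$ and $\theta$, in every state.

The next value of $o$ is $a^{(1)}$ or $a^{(2)}$, with probability $1/2$ each. The next value of $\tilde o$ is $a^{(3)}$. The reward is $a^{(2)}+\chi\tilde o$.

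The chain is stationary after one step. Under $\mu_\theta$, the two coordinates are independent and $o$ has mean $\bar o(\theta)=\theta/2-\theta^2/4$. Direct computation gives
$$L(\theta)=-\theta^2/2+\chi\theta,\qquad V^\theta=\chi(\tilde o-\theta),\qquad \mathbf A_\theta=\bar o(\theta)^2-1\le-0.9,$$
$$\mathbf b_\theta=v^*(\theta)=0,\qquad h(\theta)=-\theta.$$
Thus the assumptions hold with $m=1$, and $\theta^*=\epsilon_{\rm app}=\chi$. We take $\mathcal V=[-1,1]$ for $p=2$ and $\mathcal V=[0,1]$ for $p=1$.

**Part (c).** Apply (13) with $J=-\theta^2/2$ and $\varepsilon=0$. Since $\delta$ is arbitrary, $\theta_t\to0$ almost surely. Hence $|\theta_t-\theta^*|\to\chi$.

**Preliminaries for (a) and (b).** Now let $\chi=0$, so that $d_t=a_t^{(2)}-L_t+(o_{t+1}-o_t)v_t$. We have $\bar o'(\theta)=(1-\theta)/2$ and $\mathbb E[a_t^{(2)}o_{t+1}\mid\mathcal F_t]=1/2-\theta_t^3/4$. It follows that
$$\begin{aligned}
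\mathbb E[g_t\mid\mathcal F_t]&=v_t/2+O(|\theta_t|),\\
\mathbb E[d_to_t\mid\mathcal F_t]&=-v_t-L_to_t+O(|\theta_t|),\\
\mathbb E[L_{t+1}o_{t+1}\mid\mathcal F_t]&=\gamma_t/2+O(|\theta_t|).
\end{aligned}\tag{14}$$

Fix $q\ge2$, and put $\vartheta_n=\max_{n\le t\le2n}|\theta_t|$. By Theorem 1, Lemma 5 and Azuma's inequality, there are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n^c)\le n^{-q}$ on which:

- $|\theta_t|+|v_t|+|L_t|\le C_q\sqrt{\alpha_n\log n}$ for $n\le t\le2n$.
- The bounded martingale differences $N^{(1)}_{t+1},N^{(2)}_{t+1},N^{(3)}_{t+1}$ defined below have sums over $n\le t<2n$ of absolute value at most $C_q\sqrt{n\log n}$.

Almost surely, $\mathcal E_n$ holds for all large $n$. For large $n$, no projection acts during $[n,2n)$ on $\mathcal E_n$, except that of the critic at $0$ when $p=1$. Below, $o(\cdot)$ terms are deterministic and may depend on $q$, while $c$ and $C$ do not.

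We will use the following consequence of summation by parts. For any real sequence $(F_t)$ and $T\le n$,
$$\Big|\sum_{t=n}^{n+T-1}\frac{F_{t+1}-F_t}{\alpha_t}\Big|\le\frac2{\alpha_{2n}}\max_{n\le t\le2n}|F_t|.\tag{15}$$
The same bound holds with $\beta$ in place of $\alpha$.

**The case $p=2$.** Let
$$\Xi_{t+1}=2g_t+d_to_t-L_{t+1}o_{t+1},\qquad N^{(1)}_{t+1}=\Xi_{t+1}-\mathbb E[\Xi_{t+1}\mid\mathcal F_t].$$
At $\theta_t=v_t=L_t=\gamma_t=0$, we have $\Xi_{t+1}=a_t^{(2)}(2a_t^{(1)}+2a_t^{(3)}+o_t)$, whose conditional variance is $9$. By continuity, the variance is at least $1$ whenever $|\theta_t|+|v_t|+|L_t|+\gamma_t\le c_*$, for some $c_*>0$.

At all other times, redefine $N^{(1)}_{t+1}=2a_t^{(2)}+\theta_t^2$. The resulting martingale differences are bounded and always have conditional variance at least $1$. For large $n$, no redefinition occurs during $[n,2n)$ on $\mathcal E_n$.

On that event, (14) gives
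$$2\frac{\theta_{t+1}-\theta_t}{\beta_t}+\frac{v_{t+1}-v_t}{\alpha_t}-(L_{t+1}o_{t+1}-L_to_t)=N^{(1)}_{t+1}-\frac{\gamma_t}2+O(|\theta_t|).$$
Sum this identity, and use (15) and $\sqrt{\log n/\alpha_n}=o(n^{\sigma/2})$. For $T\le n$,
$$\Big|\sum_{t=n}^{n+T-1}\big(N^{(1)}_{t+1}-\gamma_t/2\big)\Big|\le C(n^\sigma+T)\vartheta_n+o(n^{\sigma/2}).\tag{16}$$

If $2\nu<\sigma$, take $T=n$. Since $\sum_{t=n}^{2n-1}\gamma_t\ge cn\alpha_n$ and $\sqrt{n\log n}=o(n\alpha_n)$, we get $\vartheta_n\ge c\alpha_n$ on $\mathcal E_n$. This proves (a) in that range, where $\alpha_t$ dominates the denominator.

For the fluctuation term, let $\Sigma$ be a sum of $l$ consecutive terms of $N^{(1)}$. Conditionally on the past, $\mathbb E\Sigma=0$ and $l\le\mathbb E\Sigma^2\le Cl$, and Azuma's inequality gives $\mathbb E\Sigma^4\le Cl^2$. By Hölder's inequality,
$$2\,\mathbb E\Sigma^-=\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge c\sqrt l.$$
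The Paley–Zygmund inequality then shows that $\Sigma\le-c\sqrt l$ with conditional probability at least $e^{-c_2}$, for a constant $c_2>0$.

For $1\le j\le n^\sigma$, let $\mathcal G_{n,j}$ be the event that this happens on each of $j$ successive intervals of length $l=\lfloor n^\sigma/j\rfloor$, starting at time $n$. Use (16) with $T=jl$, noting that $-\gamma_t/2$ is also negative. For all $\nu<\sigma$ and large $n$,
$$\mathbb P(\mathcal G_{n,j}\mid\mathcal F_n)\ge e^{-c_2j},\qquad \vartheta_n\ge c\sqrt{j\beta_n}\ \text{ on }\mathcal G_{n,j}\cap\mathcal E_n.\tag{17}$$

Take $j=\lfloor c_2^{-1}\log(1/(2\delta))\rfloor$, with $\delta_0$ small enough that $j\ge1$. The intersection in (17) has probability at least $2\delta-n^{-q}\ge\delta$. This proves (b).

Next, let $n_1=1$, $n_{i+1}=n_i+\lceil n_i^\sigma\rceil$ and $j_i=\lfloor c_2^{-1}\log i\rfloor$. For large $i$, the event $\mathcal G_{n_i,j_i}$ lies in $\mathcal F_{n_{i+1}}$ and has probability at least $1/i$ given $\mathcal F_{n_i}$. By the conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely. Since $\tau_{2n_i}\le Ci$, (17) gives
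$$\limsup_t|\theta_t|/\sqrt{\beta_t\log\tau_t}\ge c.$$
This proves (a) for $p=2$ and $2\nu\ge\sigma$.

**The case $p=1$.** Work on $\mathcal E_n$, put $\ell=\sqrt{\alpha_n}$, and let all sums run over $n\le t<2n$. Since $\nu<1$, we have $\sqrt{n\log n}=o(n\ell)$. With $N^{(2)}_{t+1}=g_t-\mathbb E[g_t\mid\mathcal F_t]$, the first line of (14) and (15) give
$$\sum v_t\le Cn\vartheta_n+o(n\ell).\tag{18}$$

To bound this sum from below, let $F(v)=\ell\log(1+e^{v/\ell})$. Then $0\le F'\le1$, $0\le F''\le1/\ell$, and $F''\ge c/\ell$ on $[-2\ell,2\ell]$. For large $n$, we have $|d_t|\ge1/2$, $\alpha_t|d_t|\le\ell$ and $v_{t+1}\ge v_t+\alpha_td_to_t$. Monotonicity, Taylor's formula and $v_t\ge0$ yield
$$\frac{F(v_{t+1})-F(v_t)}{\alpha_t}\ge F'(v_t)d_to_t+c\ell\,\mathbf 1\{v_t\le\ell\}\ge F'(v_t)d_to_t+c(\ell-v_t).\tag{19}$$
Since $0\le F(v_t)\le v_t+\ell$, (15) bounds the sum of the left side by $C_q\ell\sqrt{\log n}/\alpha_n=o(n\ell)$.

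Let $N^{(3)}_{t+1}$ be $F'(v_t)(d_to_t-L_{t+1}o_{t+1})$ minus its conditional mean. By (14),
$$F'(v_t)d_to_t=N^{(3)}_{t+1}+F'(v_t)(L_{t+1}o_{t+1}-L_to_t)+O(v_t+|\theta_t|+\gamma_t).$$
We have $|F'(v_{t+1})-F'(v_t)|\le C\ell$. Summation by parts therefore bounds the sum of the middle term, in absolute value, by $C+Cn\ell\max_{n\le t\le2n}|L_t|=o(n\ell)$.

Summing (19) and using (18), we obtain
$$cn\ell\le C\sum v_t+Cn\vartheta_n+o(n\ell)\le Cn\vartheta_n+o(n\ell).$$
Thus, almost surely, $\vartheta_n\ge c\sqrt{\alpha_n}$ for all large $n$. Since $\beta_t\log\tau_t=o(\alpha_t)$, this proves (a) for $p=1$. ∎

### A.4 Proof of Lemmas

#### A.4.1 Proof of Lemma 1

Integrating $\nabla\pi_\theta=\pi_\theta\psi_\theta$ along a segment gives
$$\sum_a|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\le B\|\theta-\theta'\|.$$
So $P_\theta$ is Lipschitz in the maximum absolute row-sum norm. In that norm,
$$\mathbf Z_\theta=\sum_{j\ge0}(P_\theta^j-\mathbf 1\mu_\theta^\top)=(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}-\mathbf 1\mu_\theta^\top$$
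is bounded by $2b/(1-k)$. The identity $\mu_{\theta'}^\top-\mu_\theta^\top=\mu_{\theta'}^\top(P_{\theta'}-P_\theta)\mathbf Z_\theta$ shows that $\mu_\theta$ is Lipschitz in $\ell_1$. A uniformly bounded inverse of a Lipschitz matrix function is Lipschitz, so $\mathbf Z_\theta$ is Lipschitz too.

Now $V^\theta$ is $\mathbf Z_\theta$ applied to the expected one-step reward. Hence $L,V^\theta,\nabla L,\mathbf A_\theta,\mathbf b_\theta$ are bounded and Lipschitz. So is $v^*$, because $\|\mathbf A_\theta^{-1}\|\le1/\lambda$.

The score has mean zero given the state. Taking stationary expectations therefore gives the stated formulas, with
$$G=\big(0,\ \mathbb E_\theta[\psi_\theta(s,a)\phi(s')^\top]\big),\qquad M=\begin{pmatrix}-K_\gamma&0\\-w^{-1}\mathbb E_\theta[\phi(s)]&\mathbf A_\theta\end{pmatrix}.$$
Both matrices are bounded and Lipschitz. For $z=(z_1,z_2)$,
$$z^\top Mz\le-K_\gamma z_1^2+\sqrt{K_\gamma\lambda}\,|z_1|\|z_2\|-\lambda\|z_2\|^2\le-\lambda_0\|z\|^2.$$
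Thus $M^{-1}$ is bounded, and hence Lipschitz. Finally, for any constant $c$,
$$h(\theta)-\nabla L(\theta)=\mathbb E_\theta\big[(\phi(s')^\top v^*(\theta)-V^\theta(s')-c)\psi_\theta(s,a)\big],$$
which gives $\|h-\nabla L\|\le B\epsilon_{\rm app}$. ∎

#### A.4.2 Proof of Lemma 2

Let $\varphi_{\theta,x}(s)$ be the mean of $(g_t,y_t)$ given $(\theta_t,x_t,s_t)=(\theta,x,s)$, and put $\hat\varphi_{\theta,x}=\mathbf Z_\theta\varphi_{\theta,x}$. Then
$$\hat\varphi-P_\theta\hat\varphi=\varphi-(\bar g,\bar y).$$
By the preceding proof, $\hat\varphi$ is bounded and Lipschitz in $(\theta,x)$ on the bounded range of the iterates. Row-sum bounds apply to vector-valued functions without a dimension factor.

Write $\varphi_t,\hat\varphi_t$ for these functions at $(\theta_t,x_t)$. Set $\zeta_t=\hat\varphi_t(s_t)$ and
$$N_{t+1}=(g_t,y_t)-\varphi_t(s_t)+\hat\varphi_t(s_{t+1})-(P_{\theta_t}\hat\varphi_t)(s_t).$$
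This is a bounded martingale difference, and $e_t=N_{t+1}+\zeta_t-\hat\varphi_t(s_{t+1})$. The iterates move by $O(\alpha_t)$, so $\hat\varphi_t(s_{t+1})=\zeta_{t+1}+O(\alpha_t)$. ∎

#### A.4.3 Proof of Lemma 3

Put $m_\rho=m\rho/(m+\rho)$. Choose $\rho\ge2\Lambda$ with $(1-\Lambda/\rho)m_\rho\ge(1-\eta)m$.

The problem defining $W(\theta)$ is $(\rho-\Lambda)$-strongly convex. Its minimiser $\hat\theta$ is therefore unique and $2$-Lipschitz in $\theta$. By Danskin's theorem, $\nabla W(\theta)=\rho(\theta-\hat\theta)$, which is Lipschitz. Projection does not increase the distance to any point of $\Theta$, so $W(\bar\Gamma\theta)\le W(\theta)$.

Optimality gives $\nabla W(\theta)-\nabla f(\hat\theta)\in N_\Theta(\hat\theta)$. Assumption 5 for $J$ then yields $f(\hat\theta)\le\|\nabla W(\theta)\|^2/(2m)$. Since $W=f(\hat\theta)+\|\nabla W\|^2/(2\rho)$,
$$2m_\rho W\le\|\nabla W\|^2\le2\rho W\qquad\text{on }\mathbb R^d.$$

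For $\theta\in\Theta$, test the normal-cone inclusion against $\theta-\hat\theta$. This gives $\langle\nabla W(\theta),\nabla f(\hat\theta)\rangle\ge\|\nabla W(\theta)\|^2$. Hence $D\ge(1-\Lambda/\rho)\|\nabla W\|^2$, which proves the first two inequalities. The third follows from
$$f(\theta)\le f(\hat\theta)+\langle\nabla f(\theta),\theta-\hat\theta\rangle+\tfrac\Lambda2\|\theta-\hat\theta\|^2\le CD.$$

For the last inequality we use the gradient-flow argument of Karimi et al. (2016). Along $\dot\theta=-\nabla W(\theta)$, while $W>0$,
$$-\frac{d}{dt}\sqrt W\ge\sqrt{m_\rho/2}\,\|\dot\theta\|.$$
The path from $\theta$ thus has length at most $\sqrt{2W(\theta)/m_\rho}$. Since $W$ decays exponentially along it, its limit lies in $\{W=0\}=\Theta_J^*$. As $m_\rho\ge(1-\eta)m$, the claim follows. ∎

#### A.4.4 Proof of Lemma 4

(a) The hypotheses give $m_1>0$ with $\log(\omega_j/\omega_{j+1})\le(m_0-m_1)\beta_j$ for all large $j$. Hence
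$$\Pi_{i,t}\,\omega_i\le C\omega_t\,e^{-m_1(\tau_t-\tau_i)}\qquad(t_0\le i\le t).\tag{20}$$
The claim follows from $\Pi_{i+1,t}\le2\Pi_{i,t}$ and $\sum_{i<t}\beta_ie^{-m_1(\tau_t-\tau_i)}\le1/m_1$.

(b) Let $t_{j+1}$ be the first $t$ with $\tau_t-\tau_{t_j}\ge1/m_0$. Then $\tau_{t_{j+1}}-\tau_{t_j}\le3/(2m_0)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the deterministic weights
$$w_i=\beta_i/\Pi_{t_j,i+1}\qquad(t_j\le i<t_{j+1})$$
are at most $e^3\beta_{t_j}$.

Put $\iota_j=2/(K'e^3\beta_{t_j})$. For $i$ in block $j$, the conditional Hoeffding lemma gives
$$\mathbb E[e^{\iota_jw_i\xi_{i+1}}\mid\mathcal F_i]\le e^{\iota_j^2w_i^2K'Q_i/2}\le e^{\iota_jw_iQ_i}.$$
Thus $\exp\big(\iota_j\sum_{i=t_j}^{t-1}w_i(\xi_{i+1}-Q_i)\big)$ is a nonnegative supermartingale on $t_j\le t\le t_{j+1}$, starting at $1$.

Apply Ville's maximal inequality on block $j$ with failure probability $\delta/((j+1)(j+2))$. These probabilities sum to $\delta$. So, with probability at least $1-\delta$, for every $j$ and every $t\in[t_j,t_{j+1}]$,
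$$\sum_{i=t_j}^{t-1}w_i(\xi_{i+1}-Q_i)\le C\beta_{t_j}\log\frac{(j+1)(j+2)}\delta.$$
For $i<t$ in block $j$, we have $\beta_i\Pi_{i+1,t}=\Pi_{t_j,t}w_i$ and $j\le m_0\tau_t$. The sum in the lemma is therefore at most
$$C\log\frac{2+\tau_t}\delta\sum_{j:\,t_j<t}\Pi_{t_j,t}\,\beta_{t_j}.$$
Use $\beta_i\le c_\beta(1+i)^{-\varsigma}$ and apply (20) with $\omega_i=(1+i)^{-\varsigma}$. The values $\tau_{t_j}$ are at least $1/m_0$ apart, so a geometric series bounds the last sum by $C(1+t)^{-\varsigma}$. ∎

#### A.4.5 Proof of Lemma 5

Let $\zeta^y$ and $N^y$ be the fast components in Lemma 2, and set $T_t=\|z_t\|^2+2\alpha_t\langle z_t,\zeta_t^y\rangle$. Then $T_t=\|z_t\|^2+O(\alpha_t)$ and $\|\alpha_{t+1}z_{t+1}-\alpha_tz_t\|\le C\alpha_t^2$. Inequality (7) with $j=1$ and Lemma 2 give, for $t\ge t_0$,
$$T_{t+1}\le\Big(1-\frac{\lambda_0}2\alpha_t\Big)T_t+\alpha_t\Big(2\langle z_t,N^y_{t+1}\rangle-\frac{\lambda_0}2\|z_t\|^2\Big)+C\alpha_t(\alpha_t+\|u_t\|^2).$$
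By (13), with probability at least $1-\delta/2$, we have $\|u_i\|^2\le C\alpha_i\log((2+t)/\delta)$ for all $t_0\le i\le t$.

Enlarge $t_0$ so that $\lambda_0\alpha_{t_0}\le1$, and iterate the recursion. Apply Lemma 4 with step size $\alpha_t$, both exponents equal to $\nu<1$, rate $\lambda_0/2$ and failure probability $\delta/2$. On the intersection of the two events,
$$\|z_t\|^2\le C\alpha_t\log((2+t)/\delta)\qquad\text{for all }t\ge t_0.$$
Finally, $\|x_t-x^*(\theta_t)\|\le\|z_t\|+C\|u_t\|$, and boundedness covers $t<t_0$. ∎
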